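\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{construction}{Construction}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\GapMW}{\textsc{Gap-Multi-Winner}}

\title{Near-Optimal Conditional Lower Bounds for Approximate Multi-Winner Election with Extra Seats under the Chamberlin-Courant Rule and the Monroe Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Chamberlin-Courant (CC) rule and the Monroe rule, exhaustive search finds a committee with sum of misrepresentations at most~$\beta$ in $|I|^{O(\beta)}$ time, and Chen and Roy proved W[1]-hardness for~$\beta$. We show that the linear exponent is essentially necessary, even for very coarse approximation. Assume that \textsc{3-SAT} has no $2^{n^{1-\Omega(1)}}$-time algorithm. Then for every $\delta\in(0,1)$ there is a $\gamma>0$ such that no algorithm running in $2^{\mathrm{poly}(\beta)}\cdot|I|^{O(\beta^{1-\delta})}$ time approximates either rule within a factor of~$2^{\beta^\gamma}$, even if it may add $\beta^{1-\delta}$ seats and ignore Monroe's quotas. For arbitrary computable ratios and leading factors we prove an unconditional equivalence: the corresponding gap problem can be solved with exponent $\beta^{1-\Omega(1)}$ if and only if binary CSP with $\kappa$ constraints and a polynomially small gap can be solved with exponent~$\kappa^{1-\Omega(1)}$. Both reductions extend to smallest Hall violators, the minimum distance of linear codes, and shortest lattice vectors.
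\end{abstract}

\section{Introduction}

A \emph{preference profile} consists of a set~$C$ of alternatives and a set~$V$ of voters, each with a linear order on~$C$. The \emph{rank} $\rk_v(c)$ counts the alternatives that voter~$v$ places above~$c$. An \emph{assignment} is a map $\omega\colon V\to C$. Its \emph{winners} are the members of~$\omega(V)$, and its \emph{sum of misrepresentations} is $\rho(\omega)=\sum_{v\in V}\rk_v(\omega(v))$. It is \emph{proportional} if the numbers of voters assigned to any two winners differ by at most one. Given~$k$, the CC rule~\cite{CC83} minimizes $\rho$ over all assignments with $k$ winners, and the Monroe rule~\cite{Mon95} minimizes it over the proportional ones.

For both rules, one can decide in $|I|^{O(\beta)}$ time whether the optimum is at most~$\beta$, where $|I|$ is the input size~\cite{BSU13}. Chen and Roy~\cite{CR22} proved that both problems are W[1]-hard with respect to~$\beta$. This still leaves much room for algorithms. Their reduction for CC turns a clique of size~$h$ into a bound $\beta=\Theta(h^3)$, so it is compatible with an exponent of~$O(\beta^{1/3})$. One could also hope to gain speed by accepting more misrepresentation, by adding seats, or by relaxing proportionality. The following promise problem allows all three concessions at once. Here $\delta\in(0,1)$, and $g$ is a function with $g(\beta)\ge\beta$.

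\begin{center}
\begin{minipage}{0.9\linewidth}
$(g,\delta)$-\GapMW\\
\textbf{Input:} A preference profile and positive integers $k$ and $\beta$.\\
\textbf{Yes:} Some proportional assignment~$\omega$ with $k$ winners has $\rho(\omega)\le\beta$.\\
\textbf{No:} Every assignment~$\omega$ with at most $k+\beta^{1-\delta}$ winners has $\rho(\omega)>g(\beta)$.
\end{minipage}
\end{center}

An approximation algorithm with guarantee~$g$ for either rule solves this problem, even if it uses $\beta^{1-\delta}$ extra seats. With $\beta$ extra seats the problem would be trivial, because a yes-instance has at most $k+\beta$ distinct first choices.

Our lower bound uses the \emph{Satisfiability Hypothesis} (SH)~\cite{SH90,MIT26}: for no $a>0$ can \textsc{3-SAT} with $n$ clauses be solved in $2^{O(n^{1-a})}$ time. All algorithms and reductions in this paper are deterministic.

\begin{theorem}\label{thm:SH}
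Assume SH. For every $\delta\in(0,1)$ there is a $\gamma>0$ such that, for $g(\beta)=\beta\cdot2^{\beta^\gamma}$ and every constant~$c$, the problem $(g,\delta)$-\GapMW{} cannot be solved in $2^{\beta^c}\cdot|I|^{O(\beta^{1-\delta})}$ time.
\end{theorem}

Thus both the exponent of exhaustive search and the trivial number of extra seats are nearly optimal. The leading factor in Theorem~\ref{thm:SH} is restricted to $2^{\mathrm{poly}(\beta)}$. Allowing every computable factor would show that SH implies FPT${}\ne{}$W[1], which is not known. For arbitrary leading factors and arbitrary ratios, we instead identify exactly which hypothesis is needed.

\begin{theorem}\label{thm:equiv}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item For some $\delta\in(0,1)$ and some computable $f$ and~$g$, the problem $(g,\delta)$-\GapMW{} can be solved in $f(\beta)\cdot|I|^{O(\beta^{1-\delta})}$ time.
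\item For some $\delta\in(0,1)$ and some computable~$f$, one can distinguish in $f(\beta)\cdot|I|^{O(\beta^{1-\delta})}$ time whether some assignment with $k$ winners has $\rho\le\beta$, or every assignment with at most $k+\beta^{1-\delta}$ winners has $\rho>\beta$.
\item For some $\gamma\in(0,1)$ and some computable~$f$, one can distinguish in $f(\kappa)\cdot N^{O(\kappa^{1-\gamma})}$ time whether a binary CSP with $\kappa$ constraints and alphabet size~$N$ is satisfiable, or every valuation violates more than $\kappa^{1-\gamma}$ constraints.
\end{enumerate}
\end{theorem}

So, unless (c) holds, no computable approximation ratio reduces the exponent polynomially, under either rule. Moreover, the equivalence of (a) and (b) is an unconditional statement about elections: if a polynomial saving is possible with an arbitrary loss in misrepresentation, then under CC it is possible with extra seats alone.

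The reductions also apply outside of voting. A \emph{Hall violator} in a bipartite graph is a set~$X$ of left vertices with fewer than $|X|$ neighbors.

\begin{theorem}\label{thm:other}
Consider any one of the following quantities: the size of a smallest Hall violator; the minimum distance of a linear code over a fixed finite field; the minimum of $\|y\|_r^r$ over the nonzero vectors of an integer lattice, for a fixed $r\in[1,\infty)$. Theorem~\ref{thm:SH} (under SH) and the implication from (a) to (c) in Theorem~\ref{thm:equiv} remain true for the problem of distinguishing whether this quantity is at most~$\beta$ or greater than~$g(\beta)$.
\end{theorem}

\section{Related Works}

Winner determination is NP-hard for both rules~\cite{PRZ08,LB11,BSU13}. Betzler et al.~\cite{BSU13} gave fixed-parameter algorithms for $k+\beta$ and asked about $\beta$ alone, which Chen and Roy~\cite{CR22} settled. We borrow the private blocker alternatives of the latter paper. Our elections encode the search for a small Hall violator, a problem shown W[1]-hard by Gaspers et al.~\cite{GKOSS12}. Skowron et al.~\cite{SFS15} ruled out constant-factor approximation in polynomial time unless P${}={}$NP. That result does not restrict algorithms whose running time is exponential in~$\beta$.

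Under the Exponential Time Hypothesis (ETH), Marx~\cite{Marx10} proved a nearly linear lower bound on the exponent for binary CSP. Guruswami et al.~\cite{GLRSW} and Bafna et al.~\cite{BKM25} obtained such bounds with a constant gap, so ETH implies that (c) fails. We do not assume ETH, since recent preprints report subexponential algorithms for \textsc{3-SAT}; see~\cite{HLLO26,MIT26}.

Minimum distance and shortest vector are W[1]-hard to approximate within constant factors~\cite{BBE21,BCGR23,HLLO26}. For constant factors, Li et al.~\cite{LLL24} obtained the exponent $\beta^{\Omega(1)}$ under randomized ETH, and a linear exponent follows from randomized Gap-ETH~\cite{Man20,BCGR23}. Gupta et al.~\cite{GLZ26} ask for a linear exponent for minimum distance from ETH. Theorem~\ref{thm:other} gives a nearly linear exponent and a superpolynomial ratio from SH, for leading factors $2^{\mathrm{poly}(\beta)}$.

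We use the expanders of Guruswami et al.~\cite{GUV09}, in the linear form noted by Cheraghchi~\cite{Che10}, and the subspace designs of Guruswami and Kopparty~\cite{GK16}. Applying discrete Brascamp--Lieb inequalities~\cite{CDKSY13} to subspace designs is an idea of Brakensiek et al.~\cite{BCDZ25}. The fibers of our hash function are subspace-evasive sets~\cite{DL12}, and we analyze it by the dimension count familiar from generic and random polynomials~\cite{Koi05,Bukh15}. Lemma~\ref{lem:planes} is in the spirit of the near coverings of Dinur and Meshulam~\cite{DM22}.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$. Throughout, we fix $\delta\in(0,1)$ and set
\[ d=\lceil 8/\delta\rceil\qquad\text{and}\qquad Q=\tbinom d2 .\]
Constants in $O(\cdot)$ may depend on $\delta$ and on the algorithm whose existence is being assumed. A \emph{binary CSP} has variables over an alphabet of size $N\ge2$ and constraints on pairs of variables, given as tables. We call a choice of values a \emph{valuation}, and reserve the word assignment for elections.

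All three theorems rest on one construction. As in~\cite{CR22}, saving a seat will require a set of first choices whose voters have fewer second choices. The difficulty is that nothing forces such a set to contain one value for each variable. Many values of a few variables might do better than a true solution. We therefore encode valuations by a tensor code on a $d$-dimensional grid. First choices are labeled planes, and second choices are labeled points. The code makes planes of the same orientation almost disjoint. Hence a seat can be saved only if almost every point in use lies on planes of all $Q$ orientations, and from such planes we can read off an almost complete solution.

\paragraph{Grid instances.}
A \emph{grid instance} of side~$u$ has a variable at each position of~$[u]^d$, a unary constraint at each position, and a binary constraint for any two positions that differ in exactly one coordinate. A valuation of some of the positions is \emph{consistent} if it satisfies all constraints among them. The instance is \emph{$\eta$-far} if every consistent valuation omits more than $\eta u^d$ positions. The next lemma is a standard routing argument.

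\begin{lemma}\label{lem:grid}
There is a constant $c_d\ge1$ with the following property. Given a binary CSP with $\kappa$ constraints and alphabet size~$N$, and integers $u,w$ with $u^dw\ge2\kappa$, one can compute in $(uN^w)^{O(1)}$ time a grid instance of side~$u$ and alphabet size at most~$N^{c_dw}$. If the CSP is satisfiable, then so is the grid instance. If a consistent valuation of the grid omits $j$ positions, then some valuation of the CSP violates at most $c_dwj$ constraints.
\end{lemma}

\begin{proof}
Expander replacement~\cite{PY91,Din07} gives a CSP with $2\kappa$ variables, the same alphabet, and maximum degree $\Delta=O(1)$. It preserves satisfiability, and a valuation that violates $v$ new constraints yields one that violates $O(v)$ old constraints. Place the new variables on distinct cells of $[u]^d\times[w]$. Split the constraints into $2\Delta$ matchings, and view each matching as a permutation of the cells.

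By K\H{o}nig's edge-coloring theorem, a permutation of a product of two finite sets is a composition of three permutations that alter only the first, the second, and the first coordinate, respectively~\cite{Ben65}. By induction, each of our permutations is a composition of $2d+1$ permutations that each alter only one coordinate. This gives every constraint a route from its first variable to its second, and each position of $[u]^d$ meets $O(w)$ routes.

Let a position store a value for each variable placed there and for each route that meets it. We require a route to carry the value of its first variable at the start, to keep its value in every step, and to satisfy its constraint together with the second variable at the end. A solution of the CSP gives a solution of the grid instance. Conversely, a consistent valuation satisfies every constraint whose route avoids the $j$ omitted positions, and hence all but $O(wj)$ constraints.
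\end{proof}

\paragraph{Encoders.}
Let $t=ub$ for a positive integer~$b$. For $x\in[t]$, let $\bar x\in[u]$ be congruent to $x$ modulo~$u$; on $[t]^d$ we apply this coordinatewise. Fix a prime~$p$, finite $\F_p$-vector spaces $\Sigma_0$ and $Y_0$, an integer $z\ge1$, and linear maps $\psi_1,\dots,\psi_t$ from $M=\Sigma_0^u$ to~$Y_0$. Put $Y=\Sigma_0\oplus Y_0$ and define
\[ \varphi_x\colon M\to Y,\qquad \varphi_x(\lambda)=(\lambda_{\bar x},\psi_x(\lambda)).\]

A \emph{flat} is a set $F=F_1\times\dots\times F_d\subseteq[t]^d$ in which each $F_i$ is a singleton or all of~$[t]$. In the latter case, direction~$i$ is \emph{free}. A \emph{line} has one free direction. A \emph{plane} has two, and this pair is its \emph{type}. The space of \emph{labels} of~$F$ is
\[ M_F=M_1\otimes\dots\otimes M_d\otimes\F_p^z,\qquad\text{where $M_i=M$ if $i$ is free and $M_i=Y$ otherwise.}\]
For a flat $F'\subseteq F$, the \emph{restriction} $R_{F'}\colon M_F\to M_{F'}$ applies $\varphi_{x_i}$ to each factor~$i$ that is free in~$F$ and has $F'_i=\{x_i\}$. Restricting in several steps gives the same map as restricting at once.

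Let $\Sigma=\Sigma_0^{\otimes d}\otimes\F_p^z$. The \emph{value} of a label of a single position is its natural projection to~$\Sigma$. The label space of the whole grid is $\Sigma^{[u]^d}$, and for such a label~$\lambda$ the value of $R_x(\lambda)$ is the entry~$\lambda_{\bar x}$.

For $W\subseteq M_F$, define
\[ \loss(W)=|W|-\E_{x\in F}\,|R_x(W)|,\]
where $x$ is uniform. The data above, together with hash functions $H_F\colon M_F\to[q]$ for all lines and planes~$F$, form an \emph{$(S,\varepsilon)$-encoder} if, for every line or plane~$F$,
\begin{equation}\label{eq:encoder}
\loss(W)\le\varepsilon|W|\quad\text{whenever $W\subseteq M_F$, $|W|\le S$, and $H_F$ is constant on $W$.}
\end{equation}
Sections~\ref{sec:SH} and~\ref{sec:equiv} each supply an encoder.

A \emph{point} is a position of $[t]^d$ together with one of its labels. A labeled flat $(F,\lambda)$ \emph{covers} the points $(x,R_x(\lambda))$ for $x\in F$.

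\begin{construction}\label{constr}
Take a grid instance of side~$u$, a number $\eta\in(0,1)$, and an $(S,\varepsilon)$-encoder with
\[ \varepsilon=\frac{\eta}{4(d+1)Q^2},\qquad t\ge1/\varepsilon,\qquad t\equiv1\pmod Q.\]
Suppose that the alphabet of the grid instance is identified with a subset of~$\Sigma$. Take also a \emph{guess}~$\tau$, which maps each line and each plane to an element of~$[q]$.

A labeled line $(F,\lambda)$ is \emph{admissible} if $H_F(\lambda)=\tau(F)$, the value of each $R_x(\lambda)$ is a letter allowed at~$\bar x$, and for all $x,x'\in F$ with $\bar x\ne\bar x'$ the two values satisfy the constraint between $\bar x$ and~$\bar x'$. A labeled plane $(F,\lambda)$ is \emph{admissible} if $H_F(\lambda)=\tau(F)$ and its restrictions to all its lines are admissible.

Let $L=(Q-1)t^2$ and $A=(L+1)/Q$, which is an integer. We create the following profile.
\begin{itemize}
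\item For each admissible plane, create $A$ \emph{plane alternatives}. Let $T$ be the set of all of them.
\item For each point covered by an admissible plane, create $Q-1$ \emph{point alternatives}.
\item For each $a\in T$ and each of the $L$ point alternatives~$a'$ whose point is covered by the plane of~$a$, create a set $B_{a,a'}$ of $S$ \emph{blocker alternatives} and one voter with preference order
\[ a\succ a'\succ B_{a,a'}\succ\cdots,\]
where the blockers and the remaining alternatives are ordered arbitrarily.
\end{itemize}
Finally, set $k=|T|-t^{d-2}$ and $\beta=L(L+1)t^{d-2}$.
\end{construction}

If $k<1$, we treat the result as a no-instance. If a plane has $\mu$ labels, then the profile has size $(St\mu)^{O(1)}$. Note that $\beta=\Theta(t^{d+2})$.

\begin{lemma}\label{lem:planes}
Construction~\ref{constr} has the following properties.
\begin{enumerate}[(i)]
\item If the grid instance is satisfiable, then for some guess there are $Qt^{d-2}$ admissible planes that together cover $t^d$ points, each by exactly one plane of every type.
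\item If the grid instance is $\eta$-far, then for every guess, every nonempty set~$\WW$ of at most $S$ admissible planes covers more than $(1/Q+\varepsilon)\,t^2|\WW|$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), view a solution as a label~$\lambda$ of the whole grid. Set $\tau(F)=H_F(R_F(\lambda))$, and take $(F,R_F(\lambda))$ for every plane~$F$.

For (ii), let $P$ be the set of points covered by~$\WW$, and suppose that $|P|\le(1/Q+\varepsilon)t^2|\WW|$. Then $t^2|\WW|\ge Q(1-\varepsilon Q)|P|$. Let $\WW_J$ consist of the planes in $\WW$ of type~$J$, and let $P_J$ be the set of points that they cover. Distinct parallel flats are disjoint, so \eqref{eq:encoder} gives
\begin{equation}\label{eq:type}
|P_J|\ge(1-\varepsilon)\,t^2|\WW_J|.
\end{equation}
Summing over the $Q$ types, we obtain
\begin{equation}\label{eq:missing}
\sum_J|P\setminus P_J|\le Q|P|\bigl(1-(1-\varepsilon)(1-\varepsilon Q)\bigr)\le2\varepsilon Q^2|P|.
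\end{equation}

Let $\LL_i$ be the set of labeled lines in direction~$i$ that are restrictions of planes in~$\WW$. We call them \emph{$i$-lines}, and we let $\deg_i(\xi)$ count the $i$-lines that cover the point~$\xi$. Each line of the grid carries at most $S$ labels in~$\LL_i$, all with the same hash value. By \eqref{eq:encoder}, the $i$-lines cover at least $(1-\varepsilon)t|\LL_i|$ points. Hence $t|\LL_i|\le2|P|$ and
\begin{equation}\label{eq:excess}
\sum_{\xi\in P}\max\{\deg_i(\xi)-1,0\}\le\varepsilon t|\LL_i|\le2\varepsilon|P|.
\end{equation}
Call $\xi\in P$ \emph{good} if it lies in every $P_J$ and $\deg_i(\xi)\le1$ for all~$i$, and \emph{bad} otherwise. A good point lies on exactly one $i$-line for each~$i$. By \eqref{eq:missing} and~\eqref{eq:excess}, at most $(2Q^2+2d)\varepsilon|P|$ points are bad, and for each~$i$,
\begin{equation}\label{eq:bad}
\sum_{\xi\text{ bad}}\deg_i(\xi)\le(2Q^2+2d+2)\varepsilon|P|\le4Q^2\varepsilon|P|.
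\end{equation}

For $\xi_0\in P$ and $x\in[t]^d$, define a walk. For $i=1,\dots,d$, if $\xi_{i-1}$ is good, let $\xi_i$ be the point on its $i$-line whose position has $i$-th coordinate~$x_i$. Otherwise, stop. The walk \emph{succeeds} if $\xi_0,\dots,\xi_d$ all exist and are good. In that case, $\xi_d$ has position~$x$.

Choose $\xi_0$ and $x$ uniformly and independently. We show by induction that, for $i\ge1$,
\[ \Pr[\xi_i=\xi]\le\deg_i(\xi)/|P|.\]
There are at most $t\deg_i(\xi)$ candidates for $\xi_{i-1}$, all of them good. Each occurs with probability at most $1/|P|$, by uniformity if $i=1$ and by induction otherwise. Independently, $x_i$ has the required value with probability~$1/t$. This proves the bound. By \eqref{eq:bad} and the bound on the number of bad points, the walk fails with probability at most $(d+1)\cdot4Q^2\varepsilon=\eta$. Fix a point $\xi_0$ for which the set~$Z$ of successful targets~$x$ has size at least $(1-\eta)t^d$.

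Suppose that $x,x'\in Z$ differ only in coordinate~$i$, and let $(\xi_j)$ and $(\xi'_j)$ be their walks. We show that $\xi_j$ and $\xi'_j$ lie on a common $i$-line for all $j\ge i$. For $j=i$, this holds because $\xi_{i-1}=\xi'_{i-1}$. For $j>i$, take a plane in $\WW$ of type $\{i,j\}$ that covers the good point~$\xi_{j-1}$. This plane contains the unique $i$-line through $\xi_{j-1}$, so it also covers~$\xi'_{j-1}$. It therefore contains the unique $j$-lines through these two points, and so covers $\xi_j$ and~$\xi'_j$. Both have $j$-th coordinate~$x_j$, so they lie on one $i$-line of the plane.

Give each $x\in Z$ the value of the last point of its walk. All $i$-lines are admissible, so these values satisfy the unary constraints, and they satisfy the binary constraints along lines. Finally, split $[t]^d$ into $b^d$ translates of~$[u]^d$. One of them contains at least $(1-\eta)u^d$ members of~$Z$. This gives a consistent valuation that omits at most $\eta u^d$ positions, a contradiction.
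\end{proof}

\begin{lemma}\label{lem:election}
Suppose that $S\ge g(\beta)$ and that $t$ exceeds a constant depending on~$\delta$. If the grid instance is satisfiable, then Construction~\ref{constr} gives a yes-instance of $(g,\delta)$-\GapMW{} for some guess. If it is $\eta$-far, then the construction gives a no-instance for every guess.
\end{lemma}

\begin{proof}
For $X\subseteq T$, let $\Gamma(X)$ be the set of second choices of the voters whose first choice is in~$X$.

For the forward direction, let $X$ consist of all alternatives of the planes from Lemma~\ref{lem:planes}(i). Then $|X|=(L+1)t^{d-2}$ and $|\Gamma(X)|=Lt^{d-2}$. Assign the voters whose first choice is in~$X$ to their second choice, and all others to their first choice. There are $k$ winners, and the sum of misrepresentations is $L|X|=\beta$. Each winning plane alternative has $L$ voters and each winning point alternative has $QA=L+1$, so the assignment is proportional.

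For the backward direction, consider any $X\subseteq T$ with $1\le|X|\le S$, and let $\WW$ be the set of its planes. Lemma~\ref{lem:planes}(ii) and $\varepsilon L\ge1$ give
\begin{equation}\label{eq:hall}
|\Gamma(X)|>(1/Q+\varepsilon)L|\WW|\ge A|\WW|\ge|X|.
\end{equation}
Now let $\omega$ be an assignment with $\rho(\omega)\le S$, and let $X=T\setminus\omega(V)$. Then $|X|\le S$. For each $a'\in\Gamma(X)$, pick one voter with first choice in~$X$ and second choice~$a'$. This voter is assigned to $a'$ or to one of her own blockers. So the picked voters have distinct representatives outside~$T$, and
\[ |\omega(V)|\ge|T|-|X|+|\Gamma(X)|\ge|T|=k+t^{d-2}.\]
Since $\delta d\ge8$, we have $\beta^{1-\delta}=O(t^{d-6})$, which is less than $t^{d-2}$ for large~$t$.
\end{proof}

\section{Proof for Theorem~\ref{thm:SH}}\label{sec:SH}

The first encoder needs no hashing. We set $q=1$, so there is only one guess.

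Let $s\ge1$ and $p=2$. Let $\K$ be the smallest field of characteristic two with at least $t$ elements. Take $\Sigma_0=\K$, and view $M$ as the set of polynomials over~$\K$ of degree less than~$u$. Fix an irreducible polynomial~$E$ of degree~$u$ over~$\K$, and for $\alpha\in\K$ put
\[ \psi_\alpha(\lambda)=\bigl((\lambda^{2^i}\bmod E)(\alpha)\bigr)_{0\le i<s}\in\K^s=Y_0.\]
These maps are $\F_2$-linear. Guruswami et al.~\cite[Theorem~3.3, with $h=2$]{GUV09} prove that
\[ \sum_{\alpha\in\K}|\psi_\alpha(U)|\ge\bigl(|\K|-(u-1)s\bigr)|U|\qquad\text{for all $U\subseteq M$ with $|U|\le2^s$.}\]
Identify $[t]$ with a subset of~$\K$. Every term $|U|-|\psi_\alpha(U)|$ is nonnegative, so these sets satisfy
\begin{equation}\label{eq:guv}
|U|-\E_{x\in[t]}|\varphi_x(U)|\le\frac{us}{t}|U|=\frac sb|U|.
\end{equation}

\begin{claim}\label{cl:first}
If $b\ge4s^2/\varepsilon$, then these maps give a $(2^s,\varepsilon)$-encoder for every~$z$.
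\end{claim}

\begin{proof}
Fixing one free direction of a flat applies $\varphi_x\otimes\mathrm{id}$ to its labels. In a suitable basis, this applies $\varphi_x$ to each component of~$M^e$, for some~$e$. We show by induction on $|W|$ that every nonempty $W\subseteq M^e$ with $|W|\le2^s$ satisfies
\begin{equation}\label{eq:interleave}
|W|-\E_x|\varphi_x(W)|\le\frac{2s}{b}\,|W|\log_2|W|.
\end{equation}
This is clear for $|W|=1$. Otherwise, split $W$ according to a component on which it is not constant. Let the classes be $W_1,\dots,W_h$, by nonincreasing size, and let $\lambda_1,\dots,\lambda_h$ be their entries in that component. Say that class~$j$ is \emph{hidden} at~$x$ if $\varphi_x(\lambda_j)=\varphi_x(\lambda_i)$ for some $i<j$, and let $\pi_j$ be the probability of this event. Then $\pi_1=0$, and for $j\ge2$, inequality~\eqref{eq:guv} gives
\[ \pi_2+\dots+\pi_j\le sj/b\le2s(j-1)/b.\]
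Summation by parts yields $\sum_j\pi_j|W_j|\le(2s/b)\sum_{j\ge2}|W_j|$. Classes that are not hidden have disjoint images. By induction, the left side of \eqref{eq:interleave} is therefore at most
\[ \frac{2s}{b}\Bigl(\sum_j|W_j|\log_2|W_j|+\sum_{j\ge2}|W_j|\Bigr).\]
As $|W_j|\le|W|/2$ for $j\ge2$, this proves~\eqref{eq:interleave}.

So fixing one direction loses at most a $2s^2/b$ fraction in expectation. Passing from a line or a plane to a position takes at most two such steps.
\end{proof}

Set $\gamma=1/(3d(d+4))$ and $g(\beta)=\beta2^{\beta^\gamma}$. Suppose that $(g,\delta)$-\GapMW{} can be solved in $2^{\beta^c}|I|^{O(\beta^{1-\delta})}$ time, where we may take $c$ to be a positive integer. Consider a \textsc{3-SAT} formula with $n$ clauses, for large~$n$.

The quasilinear PCP theorem~\cite{BS08,Din07} turns the formula, in polynomial time, into a binary CSP with $\kappa\le n(\log n)^{O(1)}$ constraints over an alphabet of constant size. The CSP is satisfiable if the formula is. Otherwise, every valuation violates at least $\varepsilon_0\kappa$ constraints, for an absolute constant $\varepsilon_0\in(0,1)$. By repeating all constraints, we may assume $\kappa\ge n$.

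Let $a=1/(2c(d+4))$, and let $u$ be the least integer with $u\ge n^a$ and $u\equiv1\pmod Q$. Apply Lemma~\ref{lem:grid} with $w=\lceil2\kappa/u^d\rceil\le3\kappa/u^d$. If the formula is unsatisfiable, then the grid instance is $\eta$-far for the constant $\eta=\varepsilon_0/(4c_d)$. Thus $\varepsilon$ is a constant, too.

Use Claim~\ref{cl:first} with $s=\lceil u^{1/(2d)}\rceil$ and the least $b\ge4s^2/\varepsilon$ with $b\equiv1\pmod Q$. Take $z=O(w)$ large enough for $\Sigma$ to contain the alphabet. Then
\[ t=O(u^{1+1/d})\qquad\text{and}\qquad\beta=O(u^{d+4}).\]
In particular, $\log_2g(\beta)=O(u^{1/(3d)})$, so $S=2^s\ge g(\beta)$ for large~$n$. By Lemma~\ref{lem:election}, running the algorithm on the output of Construction~\ref{constr} decides the formula.

It remains to bound the time. The number~$\mu$ of labels of a plane satisfies
\[ \log_2\mu\le u^2\bigl((s+1)\log_2|\K|\bigr)^dz=O(u^3w)=O(\kappa u^{3-d}).\]
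So the instance has size $2^{O(\kappa u^{3-d})}$ and is built within this time, including an exhaustive search for~$E$. Moreover, $\beta^{1-\delta}=O(u^{d-4})$ and $\beta^c=O(\sqrt n)$. The total time is
\[ 2^{O(\sqrt n+\kappa/u)}\le2^{O(n^{1-a/2})},\]
which contradicts SH. \qed

\section{Proof for Theorem~\ref{thm:equiv}}\label{sec:equiv}

Statement (b) implies (a) by taking $g(\beta)=\beta$. The main work is to derive (c) from~(a). In Claim~\ref{cl:first}, the factor~$b$, and hence~$\beta$, grows with~$S$. To handle every computable~$g$, we need an encoder in which $b$ does not depend on~$S$. We start with its hash function.

\begin{claim}\label{cl:hash}
Given a prime~$p$ and positive integers $D$ and~$S$, one can compute an integer $\ell_0$ with the following property. For every $q=p^\ell$ with $\ell\ge\ell_0$, there is a polynomial $H\colon\F_q^D\to\F_q$ such that, for any $h\le S$ distinct vectors $y_1,\dots,y_h$, their coordinates and the values $H(y_1),\dots,H(y_h)$ together span an $\F_p$-subspace of~$\F_q$ of dimension at least~$h$. The field and the polynomial can be constructed in time $q^{O(1)}$ times a computable function of $p,D,S$.
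\end{claim}

\begin{proof}
Let $m_0,\dots,m_{K-1}$ be the monomials in $D$ variables of degree less than~$S$, and consider $H=\sum_ia_im_i$. Suppose that $y_1,\dots,y_h$ violate the property, and let $\theta=(\theta_1,\dots,\theta_e)$ with $e<h$ be a basis of the span. Then $y_j=\Lambda_j(\theta)$ and $H(y_j)=\Lambda'_j(\theta)$ for linear maps $\Lambda_j,\Lambda'_j$ with coefficients in~$\F_p$. Hence
\[ \sum_ia_i\,m_i(\Lambda_j(\theta))=\Lambda'_j(\theta)\qquad\text{for all }j\in[h].\]
Polynomials of degree less than~$S$ can take arbitrary values at $h$ distinct vectors. So this linear system in the~$a_i$ has a nonzero $h\times h$ minor. By Cramer's rule, $h$ of the coefficients are rational functions over~$\F_p$ of $\theta$ and of the other $K-h$ coefficients, with that minor as denominator. Thus $(a_0,\dots,a_{K-1})$ is a value of a rational map~$\Psi$ in $e+K-h<K$ variables.

The map $\Psi$ is determined by $h$, $e$, the linear maps, and the choice of the minor. So it belongs to a finite list that can be computed from $p,D,S$. For every $\Psi$ on the list, its $K$ components are algebraically dependent over~$\F_p$. Exhaustive search therefore finds a nonzero polynomial $G_\Psi$ over~$\F_p$ with $G_\Psi\circ\Psi=0$. It suffices to choose coefficients at which no $G_\Psi$ vanishes.

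Let $B\ge2$ exceed the degrees of all $G_\Psi$, and set $\ell_0=B^K$. Construct $\F_q=\F_p(\alpha)$ by exhaustive search, and put $a_i=\alpha^{B^i}$. The univariate polynomial $G_\Psi(X,X^B,\dots,X^{B^{K-1}})$ is nonzero and has degree less than~$\ell_0$. Since $\alpha$ has degree $\ell\ge\ell_0$ over~$\F_p$, it is not a root.
\end{proof}

We now define the second encoder. Let $r=2S$, let $p>rt$ be a prime, and let $\Sigma_0=Y_0=\F_p^r$. View $M$ as the set of polynomials over~$\F_p$ of degree less than~$ru$, and put
\[ \psi_x(\lambda)=\bigl(\lambda(x),\lambda'(x),\dots,\lambda^{(r-1)}(x)\bigr).\]
Let $D=2^du^2$, take $z$ with $r^dz\ge\ell_0$, and set $q=|\Sigma|=p^{r^dz}$. For a line or plane~$F$, the space $M_F$ has dimension at most $Dr^dz$, so it embeds $\F_p$-linearly into~$\F_q^D$. Let $H_F$ be this embedding followed by the polynomial~$H$ from Claim~\ref{cl:hash}.

\begin{claim}\label{cl:design}
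Let $b>4$, and let $F$ be a line or a plane.
\begin{enumerate}[(i)]
\item Every subspace $Z\subseteq M_F$ with $\dim Z\le S$ satisfies $\E_{x\in F}\dim(Z\cap\ker R_x)\le(4/b)\dim Z$.
\item Every nonempty $U\subseteq M_F$ with $|U|\le S$ satisfies $\loss(U)\le(4/b)|U|\ln|U|$.
\end{enumerate}
\end{claim}

\begin{proof}
Guruswami and Kopparty~\cite{GK16} prove that, for $p>rt$, every subspace $Z\subseteq M$ of dimension $e\le r$ satisfies
\[ \sum_{x\in[t]}\dim(Z\cap\ker\psi_x)\le\frac{e(ru-1)}{r-e+1};\]
see also~\cite[Theorem~2.4]{BCDZ25}. For $e\le S$, this gives $\E_x\dim(Z\cap\ker\varphi_x)\le2e/b$.

The same bound holds when $\varphi_x$ acts componentwise on a power of~$M$. To see this, let $Z'$ be the image of $Z$ under projection to the first component, and let $Z''\subseteq Z$ be the kernel. Then $\dim Z=\dim Z'+\dim Z''$ and
\[ \dim(Z\cap\ker\varphi_x)\le\dim(Z'\cap\ker\varphi_x)+\dim(Z''\cap\ker\varphi_x),\]
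so induction on the number of components applies. The restriction $R_x$ consists of at most two such maps, chosen independently. This proves~(i).

For (ii), we use the discrete Brascamp--Lieb inequality~\cite[Theorem~1.8]{BCDZ25}. It concerns linear maps $R_x$ on a finite vector space and weights $s_x\ge0$ such that $\dim Z\le\sum_xs_x\dim R_x(Z)$ for all subspaces~$Z$. It states that the entropy of every random vector~$\lambda$ is then at most the corresponding weighted sum of the entropies of the~$R_x(\lambda)$. By (i), it applies to the span of~$U$ with $s_x=1/((1-4/b)|F|)$. Taking $\lambda$ uniform on~$U$ gives $\E_x\ln|R_x(U)|\ge(1-4/b)\ln|U|$. By Jensen's inequality,
\[ \E_x|R_x(U)|\ge|U|^{1-4/b}\ge|U|\bigl(1-(4/b)\ln|U|\bigr).\qedhere\]
\end{proof}

Part (ii) handles small sets. We next show that a minimal set with too many collisions has low dimension relative to its size, which the hash function forbids.

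\begin{claim}\label{cl:second}
If $b>64\ln(12D)/\varepsilon$, then these data form an $(S,\varepsilon)$-encoder.
\end{claim}

\begin{proof}
Suppose that $W\subseteq M_F$ is an inclusion-minimal set violating~\eqref{eq:encoder}. Let $h=|W|\ge2$, let $Z$ be the span of all differences of members of~$W$, and let $e=\dim Z\ge1$. The coordinates in $\F_q$ of all members of~$W$ are $\F_p$-linear combinations of the coordinates of $e+1$ vectors, and the members have one common hash value. By Claim~\ref{cl:hash},
\begin{equation}\label{eq:rank}
h\le D(e+1)+1\le3De.
\end{equation}

Call a nonempty set $U\subseteq W$ \emph{small} if $|U|\le\exp(\varepsilon b/8)$. For a small set, Claim~\ref{cl:design}(ii) gives $\loss(U)\le\varepsilon|U|/2$. By the minimality of~$W$,
\[ \E_x|R_x(U)\cap R_x(W\setminus U)|=\loss(W)-\loss(W\setminus U)-\loss(U)>\varepsilon|U|/2.\]
The intersection has at most $|U|$ elements, so it is nonempty with probability at least~$\varepsilon/2$.

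Let $j=\lfloor b/8\rfloor\ge b/16$, and choose $x_1,\dots,x_j\in F$ uniformly and independently. Let $G_i$ be the graph on~$W$ that joins two labels if they have the same restriction to at least one of $x_1,\dots,x_i$. Given $G_i$, each of its small components is joined to another component in $G_{i+1}$ with probability at least~$\varepsilon/2$. A newly formed small component contains at least two old ones. Hence each step multiplies the expected number of small components by at most $1-\varepsilon/4$. There are never more than $h\exp(-\varepsilon b/8)$ other components. So the number~$\nu$ of components of~$G_j$ satisfies
\[ \E\,\nu\le h(1-\varepsilon/4)^j+h\exp(-\varepsilon b/8)\le2h\exp(-\varepsilon b/64).\]

Let $Z'=\sum_{i\le j}(Z\cap\ker R_{x_i})$. Every component of $G_j$ lies in one coset of~$Z'$, so $e\le\dim Z'+\nu$. Claim~\ref{cl:design}(i) gives $\E\dim Z'\le4je/b\le e/2$. Taking expectations, we conclude that
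\[ e\le4h\exp(-\varepsilon b/64)<h/(3D),\]
which contradicts~\eqref{eq:rank}.
\end{proof}

\paragraph{From (a) to (c).}
Assume (a) with $\delta,f,g$, and set $\gamma=1/(d(d+1))$. Consider a CSP as in~(c). We may assume that $\kappa$ is large, since otherwise exhaustive search takes polynomial time.

Apply Lemma~\ref{lem:grid} with $w=1$ and the least $u\equiv1\pmod Q$ with $u^d\ge2\kappa$. If every valuation violates more than $\kappa^{1-\gamma}$ constraints, then the grid instance is $\eta$-far for
\[ \eta=\kappa^{1-\gamma}/(c_du^d)=\Theta(\kappa^{-\gamma}).\]
Choose $b\equiv1\pmod Q$ as required by Claim~\ref{cl:second}, with $b=O(\kappa^\gamma\log\kappa)$. This fixes $t$ and~$\beta$, and
\begin{equation}\label{eq:exponent}
t^{d-1}=O(\kappa^{1-1/d+d\gamma})=O(\kappa^{1-\gamma}).
\end{equation}
Only now do we set $S=\lceil g(\beta)\rceil$. Take the second encoder, with the least permitted~$z$ for which $\Sigma$ can contain the alphabet. Then $q\le f_1(\kappa)N^{c_d}$ for a computable function~$f_1$.

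We run the algorithm from (a) on the output of Construction~\ref{constr} for every guess, and accept if some run accepts. This is correct by Lemma~\ref{lem:election}. There are $O(t^{d-1})$ lines and planes, and hence $q^{O(t^{d-1})}$ guesses. Up to factors computable from~$\kappa$, each instance has size $q^{O(t^2)}$ and is built within this time. As $\beta^{1-\delta}=O(t^{d-6})$, each run takes $q^{O(t^{d-4})}$ time, again up to such a factor. By \eqref{eq:exponent}, the total time is $f_2(\kappa)N^{O(\kappa^{1-\gamma})}$ for a computable function~$f_2$.

\paragraph{From (c) to (b).}
We take $\delta=\gamma$. Given a profile, let $T$ be the set of first choices. Call the voters who rank $a$ first the \emph{supporters} of~$a$, and fix an order on them. Color coding~\cite{AYZ95} computes, in $2^{O(\beta)}|C|^{O(1)}$ time, a family of colorings $C\to[2\beta]$ such that every set of at most $2\beta$ alternatives is colored injectively by one of them.

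A \emph{pattern} consists of disjoint sets $K^-,K^+$ of colors with $|T|-|K^-|+|K^+|\le k$, and a nonempty list for each $i\in K^-$. Each list entry is a positive rank together with a color outside~$K^-$, and all the ranks sum to at most~$\beta$. The number of patterns is bounded by a computable function of~$\beta$. For each coloring and each pattern, we build a CSP.
\begin{itemize}
\item Each $i\in K^-$ is a variable. Its domain consists of those $a\in T$ of color~$i$ that have one supporter per entry of the list of~$i$ and satisfy the following condition. If the $j$-th entry is $(h,i')$, then the alternative of rank~$h$ for the $j$-th supporter has color~$i'$, and it lies in~$T$ unless $i'\in K^+$. We call this alternative the $j$-th \emph{target} of~$a$.
\item Each $i'\in K^+$ is a variable with domain~$C$.
\item If the $j$-th entry of the list of~$i$ has a color $i'\in K^+$, then a constraint requires the $j$-th target of the value of~$i$ to equal the value of~$i'$.
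\end{itemize}
We discard the CSP if a domain is empty. Otherwise, we obtain a common alphabet of size $\max\{|C|,2\}$ by repeating values. There are at most $\beta$ constraints. We accept if one of the remaining CSPs has no constraints or is accepted by the algorithm from~(c). This takes $f_3(\beta)|I|^{O(\beta^{1-\gamma})}$ time for a computable function~$f_3$.

For the forward direction, let $\omega$ have $k$ winners and $\rho(\omega)\le\beta$. The members of $X=T\setminus\omega(V)$ have at most $\beta$ supporters in total. So some coloring is injective on the set consisting of $X$ and the representatives of these supporters. Let $K^-$ be the colors of~$X$, let $K^+$ be the colors of those representatives that lie outside~$T$, and read the lists off~$\omega$. This is a pattern, and its CSP is satisfiable. Hence we accept.

For the backward direction, suppose that we accept. Then some CSP has a valuation that violates at most $\beta^{1-\gamma}$ constraints. The values of the variables in~$K^-$ are distinct members of~$T$. Assign their supporters to their targets, and every other voter to her first choice. The sum of misrepresentations is at most~$\beta$. No target has a color in~$K^-$, so these $|K^-|$ alternatives are not winners. A winner outside~$T$ is the value of a variable in~$K^+$ or the target in a violated constraint. Thus there are at most
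\[ |T|-|K^-|+|K^+|+\beta^{1-\gamma}\le k+\beta^{1-\gamma}\]
winners. This proves (b) and completes the proof of Theorem~\ref{thm:equiv}. \qed

\section{Proof for Theorem~\ref{thm:other}}

For each of the three problems, we replace the profile in Construction~\ref{constr} by an instance of size $(St\mu)^{O(1)}$ with two properties. If the grid instance is satisfiable, then the optimum is at most~$\beta$ for some guess. If it is $\eta$-far, then the optimum exceeds~$S$ for every guess, where an empty minimum counts as infinite. The parameter choices and time bounds of Sections~\ref{sec:SH} and~\ref{sec:equiv} then apply without change.

For Hall violators, join each plane alternative to the second choices of its supporters. The set~$X$ from the forward direction of Lemma~\ref{lem:election} is a violator of size at most~$\beta$. In the $\eta$-far case, \eqref{eq:hall} excludes all violators of size at most~$S$.

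For codes and lattices, introduce one unknown for each admissible plane. For each covered point~$\xi$ and any two types $J,J'$, add an equation: the unknowns of the planes of type~$J$ that cover~$\xi$ have the same sum as those of the planes of type~$J'$ that cover~$\xi$. The solutions over the given field form the code, and the integer solutions form the lattice. In both cases, a basis can be computed in polynomial time.

For the forward direction, the planes from Lemma~\ref{lem:planes}(i) give a $0/1$ solution with $Qt^{d-2}\le\beta$ ones.

For the backward direction, suppose that a nonzero solution has support~$\WW$ with $|\WW|\le S$, and consider a point covered by~$\WW$. If some type covers it exactly once, then the sum for that type is nonzero, so all $Q$ types cover it. There are at most $t^2|\WW|/Q$ such points. Every other covered point is covered at least twice by some type. By \eqref{eq:type}, which uses only the encoder property, there are at most $\varepsilon t^2|\WW|$ of those. Altogether, $\WW$ covers at most $(1/Q+\varepsilon)t^2|\WW|$ points, contradicting Lemma~\ref{lem:planes}(ii). So every nonzero solution has more than $S$ nonzero entries. For an integer solution~$y$, this also gives $\|y\|_r^r>S$. \qed

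\end{document}
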